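# A Short Proof of the Minimax Bound for Locally Private Numerical Vector Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the mean of sparse numerical vectors is a basic task in private federated learning and key-value data analysis. For $n$ users holding $d$-dimensional ternary vectors with $s$ non-zero entries, Wang et al. showed that $\epsilon$-local differential privacy with $\epsilon\le1$ forces a squared error of $\Omega(\min\{\frac{s^2}{d},\frac{ds}{n\epsilon^2}\})$, and that the rate $\frac{ds}{n\epsilon^2}$ is attainable. Their lower bound rests on a private version of Assouad's method, and other approaches to such rates rest on multivariate information inequalities. This work derives the bound from the definition of privacy, Jensen's inequality and the Cauchy–Schwarz inequality. We plant $\lfloor d/s\rfloor$ hidden vectors on disjoint supports, so that changing all $s$ signs of one vector moves no more probability mass than changing a single sign. The proof covers adaptive mechanisms and all $n$ and $s\le d$, has explicit constants, and treats the squared and $\ell_1$ errors together.

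## 1 Introduction

Local differential privacy (LDP) lets an untrusted aggregator learn population statistics from reports that users randomize on their own devices. In many deployments, a user's record is a long vector with few non-zero entries. Following Wang et al. [1], [2], we model it as an element of
$$\mathcal X^s:=\{\mathbf x\in\{-1,0,1\}^d \;:\; \|\mathbf x\|_0=s\},\qquad 1\le s\le d .$$

### 1.1 Gradients and Key-value Data

Two applications motivate this domain in [1]. In federated learning, $\mathbf x$ is a sparsified and quantized gradient, and the server needs its mean. In key-value data, the support of $\mathbf x$ lists a user's keys and the signs give their values. There the server also needs the frequency of each signed key.

### 1.2 Existing Results

The main theorem of [1] (Theorem 2 there) states that, for $\epsilon\in(0,1]$, every adaptive or non-adaptive $\epsilon$-LDP procedure has worst-case squared error at least
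$$c\cdot\min\Big\{\frac{s^2}{d},\frac{ds}{n\epsilon^2}\Big\},\tag{1}$$
where $c>0$ is universal. The Collision mechanism of the same paper attains $O(\frac{ds}{n\epsilon^2})$.

The difficulty in (1) is the factor $s$ in the second term. Testing one coordinate at a time with a pairwise privacy bound gives only $\frac{d}{n\epsilon^2}$. The proof in [1], and the general frameworks [3]–[6] for rates of this kind, therefore use an inequality showing that a message cannot be informative about many coordinates at once. We show that a different hard instance removes the need for such an inequality.

### 1.3 Our Contributions

- **An elementary proof of the lower bound.** We prove (1) from one scalar estimate on a likelihood ratio and the generating function of a binomial variable. No result from the privacy or minimax literature is assumed.
- **One argument for all parameters and losses.** The proof does not require $s$ to divide $d$ or $n$ to be large. It covers every $\ell_r$ loss with $1\le r<\infty$ and extends to fully interactive protocols.

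For completeness, we also verify the matching upper bound. The CoCo mechanism and the shuffle-model results of [1] are separate contributions that we do not revisit.

Section 2 fixes the model, and Section 3 discusses earlier proofs and the ideas we borrow. Section 4 contains the whole proof of the lower bound. Section 5 checks tightness, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Numerical Vector

Write $[m]=\{1,\dots,m\}$, and let $\delta_{\mathbf x}$ be the point mass at $\mathbf x$. Let $\mathcal P$ be the set of distributions on $\mathcal X^s$. The *mean* of $P\in\mathcal P$ is $\theta(P)=\mathbb E_P[\mathbf x]$.

Let $\mathcal Y=\{1_-,1_+,\dots,d_-,d_+\}$ be the set of signed keys. The set $\mathbf Y_{\mathbf x}\subseteq\mathcal Y$ contains $j_+$ when $\mathbf x_j=1$ and $j_-$ when $\mathbf x_j=-1$. The *frequency vector* $f(P)$ has entries $f_y=P(y\in\mathbf Y_{\mathbf x})$, so that $\theta_j=f_{j_+}-f_{j_-}$.

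### 2.2 Local Differential Privacy

User $i$ holds $\mathbf x_i$, sees the earlier messages $z_{<i}$, and sends $z_i$ with probability $K_i(z_i\mid\mathbf x_i,z_{<i})$.

**Definition 1 ($\epsilon$-LDP).** The mechanisms $\mathbf K=(K_1,\dots,K_n)$ satisfy $\epsilon$-LDP if, for all $i$, $z_{<i}$, $z_i$ and $\mathbf x,\mathbf x'\in\mathcal X^s$,
$$K_i(z_i\mid\mathbf x,z_{<i})\le e^\epsilon K_i(z_i\mid\mathbf x',z_{<i}).$$

A message that is impossible for one input is impossible for all inputs, and we discard it. We use discrete notation throughout. For general (standard Borel) message spaces, read $K_i$ as a density with respect to the output law of one fixed input, given the same history.

### 2.3 Local Private Minimax Risks

The data $\mathbf x_1,\dots,\mathbf x_n$ are drawn independently from $P$, and the estimator sees only $\mathbf z=(z_1,\dots,z_n)$. For $1\le r<\infty$, define
$$\mathfrak M_n(\theta(\mathcal P),\|\cdot\|_r^r,\epsilon):=\inf_{\mathbf K}\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E\|\widehat\theta(\mathbf z)-\theta(P)\|_r^r ,$$
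where $\mathbf K$ ranges over $\epsilon$-LDP mechanisms.

We will bound the average risk under a prior that does not depend on $(\mathbf K,\widehat\theta)$. Public coins and randomized estimators are therefore covered by conditioning on their randomness.

## 3 Closely Related Works

### 3.1 Bounds via Multivariate Information Inequalities

**The Private Assouad Method [1], [3].** Wang et al. split the coordinates into $s$ buckets of size $d/s$. Each user independently draws one entry with a biased sign from every bucket. They then apply the private Assouad bound of Duchi, Jordan and Wainwright. That bound depends on a variational inequality for a sum of $d$ Kullback–Leibler divergences, and applying it requires estimating a supremum over all bounded functions on $\mathcal X^s$.

**The Fisher Information Method [5].** Barnes, Chen and Özgür give the shortest earlier route that we know to rates of this type. They bound the trace of the Fisher information of a private message through the covariance of the score. A chain rule and the multivariate van Trees inequality then bound the squared error. For large $n$, they obtain the rate $\frac{ds}{n\epsilon^2}$ for product Bernoulli vectors that are $s$-sparse in expectation.

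**Other Interactive Frameworks [4], [6].** Duchi and Rogers reduce private estimation to lower bounds from communication complexity. Acharya, Canonne, Sun and Tyagi combine an Assouad-type reduction with a cut-and-paste inequality for the Hellinger distance and an orthogonality condition on the perturbations.

The frameworks [4]–[6] also handle Gaussian and product models and give sharp rates for large $\epsilon$. Our argument does neither, but it proves (1) without their machinery.

### 3.2 Bounds via a Planted Input

**One Hidden Item [7]–[9].** Our closest predecessor is the lower bound of Bassily and Smith. They give a hidden item to a small fraction $p$ of the users and uniform data to the rest. This dilution improves the effective privacy level to $O(p\epsilon)$, and Fano's inequality finishes the proof. Błasiok et al. [8] extend the argument to sequential interaction, and Zhou et al. [9] plant an $s$-sparse vector to bound the $\ell_\infty$ error. For squared error, one planted vector yields only the order $\frac{s^2\log(2d/s)}{n\epsilon^2}$, which falls short of (1) when $s\ll d$ and $n$ is large.

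We take the idea of planting from these works. What we add is to plant $\lfloor d/s\rfloor$ vectors on disjoint supports and to analyze one whole vector at a time.

**Standard Ingredients.** Lemma 1 below is a simple case of the pairwise contraction principle of [3], whose chi-square forms appear in [10], [11]. Conditioning on all blocks but one is Assouad's averaging [12], applied to blocks instead of bits. Changing measure by Cauchy–Schwarz is a familiar substitute for Fano's inequality (cf. [13, Ch. 2]). We prove every step that we use.

## 4 Minimax Lower Bounds

Privacy enters only through the following lemma. It bounds the effect of moving probability $p$ from one input to another, however many coordinates of the two inputs differ.

**Lemma 1 (Moving one atom).** *Let $P,P'\in\mathcal P$ satisfy $P-P'=p(\delta_{\mathbf x}-\delta_{\mathbf x'})$ for some $p\ge0$ and $\mathbf x,\mathbf x'\in\mathcal X^s$. Let $M,M'$ be the corresponding laws of $\mathbf z$ under $\epsilon$-LDP mechanisms $\mathbf K$. Then*
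$$\mathbb E_{M'}\Big[\Big(\frac{M(\mathbf z)}{M'(\mathbf z)}\Big)^2\Big]\le\exp\big(np^2(e^\epsilon-1)^2\big).$$

*Proof.* Put $\eta=p(e^\epsilon-1)$, and write $M/M'=\prod_i\rho_i$ with $\rho_i=M(z_i\mid z_{<i})/M'(z_i\mid z_{<i})$. Since $\mathbf x_i$ is independent of $z_{<i}$,
$$\rho_i-1=p\cdot\frac{K_i(z_i\mid\mathbf x,z_{<i})-K_i(z_i\mid\mathbf x',z_{<i})}{\sum_{\mathbf w}P'(\mathbf w)K_i(z_i\mid\mathbf w,z_{<i})}.$$
All values of $K_i$ in this fraction lie in $[a,e^\epsilon a]$, where $a>0$ is the smallest of them. Hence $|\rho_i-1|\le\eta$. Also $\mathbb E_{M'}[\rho_i\mid z_{<i}]=1$, so $\mathbb E_{M'}[\rho_i^2\mid z_{<i}]\le1+\eta^2$. Integrating out $z_n,\dots,z_1$ in turn gives the bound $(1+\eta^2)^n\le e^{n\eta^2}$. ∎

Suppose that each user holds a hidden vector with probability $p$. Guessing most of its $s$ signs blindly succeeds with probability $e^{-\Omega(s)}$. By Lemma 1, the messages cannot make up for this until $np^2\epsilon^2$ is of order $s$. We may therefore take $p^2\approx\frac{s}{n\epsilon^2}$, and there is room for $d/s$ such vectors as long as $p\le s/d$. These two constraints produce the two terms of (1).

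**Theorem 1.** *For all $1\le s\le d$, $n\ge1$, $\epsilon>0$ and $1\le r<\infty$,*
$$\mathfrak M_n(\theta(\mathcal P),\|\cdot\|_r^r,\epsilon)\ge\frac d8\,p^r,\qquad\text{where } p:=\min\Big\{\frac sd,\ \frac{\sqrt s}{3(e^\epsilon-1)\sqrt n}\Big\}.$$

*Proof.* Fix $\mathbf K$ and $\widehat\theta$. The proof has four steps.

**1) Plant one vector in each block.** Let $k=\lfloor d/s\rfloor$, so that $ks\ge d/2$ and $kp\le1$. Choose disjoint blocks $B_1,\dots,B_k\subseteq[d]$ of size $s$. Independently for each $b\in[k]$, let $\mathbf v_b\in\mathcal X^s$ have uniformly random signs on $B_b$ and zeros elsewhere. With $U$ the uniform distribution on $\mathcal X^s$, the users sample from
$$P_{\mathbf v}:=p\sum_{b=1}^k\delta_{\mathbf v_b}+(1-kp)\,U,\qquad\text{whose mean is}\quad\theta(P_{\mathbf v})=p\sum_{b=1}^k\mathbf v_b .$$

**2) Count wrong signs.** Let $D_b$ be the number of $j\in B_b$ with $\operatorname{sign}(\widehat\theta_j(\mathbf z))\ne\mathbf v_{b,j}$, where $\operatorname{sign}(0)=1$. Each such coordinate has error at least $p$, so
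$$\|\widehat\theta-\theta(P_{\mathbf v})\|_r^r\ge p^r\sum_{b=1}^kD_b .\tag{2}$$

**3) Compare with blind guessing.** Fix $b$ and condition on all planted vectors except $\mathbf v_b$. Let $M_{\mathbf u}$ be the law of $\mathbf z$ when $\mathbf v_b=\mathbf u$, and fix one possible value $\mathbf u_0$. Let $\mathbb E'$ refer to the experiment in which $\mathbf v_b$ is still uniform, but $\mathbf z$ is drawn from $M_{\mathbf u_0}$ independently of $\mathbf v_b$. In that experiment $D_b$ is $\mathrm{Binomial}(s,\frac12)$, so
$$\mathbb E'[4^{-D_b}]=(5/8)^s .$$
The true law of $(\mathbf v_b,\mathbf z)$ has density $L=M_{\mathbf v_b}(\mathbf z)/M_{\mathbf u_0}(\mathbf z)$ with respect to that experiment. Replacing $\mathbf v_b$ by $\mathbf u_0$ moves one atom of mass $p$. Lemma 1, applied to each value of $\mathbf v_b$, and the choice of $p$ give
$$\mathbb E'[L^2]\le e^{s/9}\le(9/8)^s .$$

**4) Bound the risk.** By Jensen's inequality and then Cauchy–Schwarz,
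$$4^{-\mathbb E[D_b]}\le\big(\mathbb E[2^{-D_b}]\big)^2=\big(\mathbb E'[L\,2^{-D_b}]\big)^2\le\mathbb E'[L^2]\;\mathbb E'[4^{-D_b}]\le\Big(\frac{45}{64}\Big)^s\le4^{-s/4},$$
where the last step uses $(45/64)^2<1/2$. Thus $\mathbb E[D_b]\ge s/4$ for every value of the other planted vectors, and hence also unconditionally. By (2), the risk averaged over $\mathbf v$ is at least $ksp^r/4\ge dp^r/8$. The worst-case risk is no smaller. ∎

The two lower bounds of [1] are the cases $r=2$ and $r=1$.

**Theorem 2.** *For all $1\le s\le d$, $n\ge1$ and $\epsilon\in(0,1]$,*
$$\mathfrak M_n(\theta(\mathcal P),\|\cdot\|_2^2,\epsilon)\ge\frac1{216}\min\Big\{\frac{s^2}d,\ \frac{ds}{n\epsilon^2}\Big\},$$
$$\mathfrak M_n(\theta(\mathcal P),\|\cdot\|_1,\epsilon)\ge\frac1{42}\min\Big\{s,\ \frac{d\sqrt s}{\epsilon\sqrt n}\Big\}.$$
*The same bounds hold for estimating the frequency vector $f(P)$, with $432$ in place of $216$.*

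*Proof.* On $(0,1]$ we have $e^\epsilon-1\le(e-1)\epsilon\le\sqrt3\,\epsilon$. Substitute this into Theorem 1, and note that $8\cdot27=216$ and $24\sqrt3<42$.

A frequency estimator $\widehat f$ gives the mean estimator $\widehat\theta_j=\widehat f_{j_+}-\widehat f_{j_-}$. It satisfies $\|\widehat\theta-\theta\|_2^2\le2\|\widehat f-f\|_2^2$ and $\|\widehat\theta-\theta\|_1\le\|\widehat f-f\|_1$, which proves the last claim. ∎

The $\ell_1$ bound in [1, Theorem 3] is printed with $\epsilon^2$ in the denominator. This is a misprint: the discussion and proof there give the first power, as above.

## 5 Optimality of the Collision Mechanism

The matching upper bound and the mechanism below are due to Wang et al. [1, Theorem 4]. We fix the output size at $2s$, which shortens the calculation and avoids optimizing over that parameter. Put
$$\Omega=s(e^\epsilon+1),\qquad\tau=\frac{e^\epsilon-1}{e^\epsilon+1}.$$

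**Definition 2 (Collision with $2s$ outputs [1]).** A user holding $\mathbf x$ draws a uniformly random function $H:\mathcal Y\to[2s]$ and reports $(H,z)$. Each $z\in H(\mathbf Y_{\mathbf x})$ is chosen with probability $e^\epsilon/\Omega$. The other elements of $[2s]$ share the remaining probability equally.

**Theorem 3.** *This mechanism satisfies $\epsilon$-LDP. It admits unbiased estimators of $f(P)$ and $\theta(P)$, each with mean squared error at most $\frac{8ds}{n\tau^2}$. For $\epsilon\in(0,1]$, this is at most $\frac{38ds}{n\epsilon^2}$.*

*Proof.* Let $a=|H(\mathbf Y_{\mathbf x})|\le s$. An output outside $H(\mathbf Y_{\mathbf x})$ has probability
$$\frac1\Omega\cdot\frac{(s-a)e^\epsilon+s}{(s-a)+s}\in\Big[\frac1\Omega,\frac{e^\epsilon}\Omega\Big].$$
So, given $H$, all output probabilities lie in this interval. Since $H$ is independent of the input, the mechanism is $\epsilon$-LDP.

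Let $I_y$ be the indicator of $H(y)=z$. If $y\in\mathbf Y_{\mathbf x}$, then $\mathbb E[I_y\mid\mathbf x]=\frac{e^\epsilon}{\Omega}=\frac{1+\tau}{2s}$. Otherwise $H(y)$ is uniform and independent of $z$, so $\mathbb E[I_y\mid\mathbf x]=\frac1{2s}$. Therefore
$$\frac{2sI_y-1}{\tau}\qquad\text{and}\qquad\frac{2s(I_{j_+}-I_{j_-})}{\tau}$$
are unbiased for $f_y$ and $\theta_j$. Since $\mathbb E[I_y]\le1/s$ and $(I_{j_+}-I_{j_-})^2\le I_{j_+}+I_{j_-}$, their variances are at most $4s/\tau^2$ and $8s/\tau^2$. Averaging over the $n$ users and summing over $2d$ or $d$ coordinates, respectively, gives the stated error.

Finally, concavity gives $\tau=\tanh(\epsilon/2)\ge\epsilon\tanh(1/2)$ on $(0,1]$, and $8/\tanh^2(1/2)<38$. ∎

By Theorems 2 and 3, the minimax squared error is $\Theta(\frac{ds}{n\epsilon^2})$ whenever $\epsilon\le1$ and $n\epsilon^2\ge d^2/s$.

## 6 Conclusion

This work gave an elementary proof of the minimax lower bound of Wang et al. for locally private numerical vector estimation. When the $s$ signs of a block are carried by a single atom of the data distribution, one pairwise likelihood estimate hides all of them together. The factor $s$ in the rate then comes from the difficulty of guessing $s$ fair coins.

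**Future research.** The two bounds do not match when $n\epsilon^2\ll d^2/s$. It would be interesting to see whether hiding the supports of the planted vectors, as well as their signs, gives an equally short treatment of that range.

## Appendix A: Extension to Fully Interactive Protocols

This extension is not needed for the theorem of [1]. Suppose that users may speak repeatedly, in an adaptively chosen order, and that the transcript $\mathbf z$ is a finite string. Grouping the message probabilities by speaker writes the probability of $\mathbf z$, given the inputs, as $\prod_iq_i(\mathbf z,\mathbf x_i)$. A total budget of $\epsilon$ per user means that $q_i(\mathbf z,\mathbf x)\le e^\epsilon q_i(\mathbf z,\mathbf x')$ for every possible transcript and all $i,\mathbf x,\mathbf x'$.

With $P,P'$ and $\eta$ as in Lemma 1, we again have $M/M'=\prod_i\rho_i$, where now
$$\rho_i=\frac{\sum_{\mathbf w}P(\mathbf w)\,q_i(\mathbf z,\mathbf w)}{\sum_{\mathbf w}P'(\mathbf w)\,q_i(\mathbf z,\mathbf w)} .$$
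As before $|\rho_i-1|\le\eta$, and so $0\le\rho_i^2\le2\rho_i-1+\eta^2$.

For $I\subseteq[n]$, the function $M'\prod_{i\in I}\rho_i$ is the law of the transcript when the users in $I$ sample from $P$ and the others from $P'$. Hence $\mathbb E_{M'}\big[\prod_{i\in I}\rho_i\big]=1$. It follows that the expectation of any multilinear polynomial in $\rho_1,\dots,\rho_n$ equals its value at $(1,\dots,1)$. In particular,
$$\mathbb E_{M'}\Big[\prod_i\rho_i^2\Big]\le\mathbb E_{M'}\Big[\prod_i(2\rho_i-1+\eta^2)\Big]=(1+\eta^2)^n\le e^{n\eta^2}.$$
Thus Lemma 1 holds for these protocols, and Theorems 1 and 2 follow with the same constants. ∎
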